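# Limits of tight formulations for power-based unit commitment with free switching times

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the power-based model of one ramp-limited slow-start unit that may start up and shut down at any instant, while its energy is traded by the hour. The minimum up and down times and the durations of the startup and shutdown trajectories are integers. Each trajectory, and the minimum offline time, lasts at least two hours. For every such unit that needs more than two hours to ramp from minimum to maximum output and back, we prove three results. (1) Maximizing profit against hourly prices is strongly NP-hard. (2) Once the horizon holds three minimum up-down cycles, the convex hull of the deliverable energy schedules has no linear or second-order cone formulation of any size. (3) Over $T$ hours, every exact semidefinite formulation has size $2^{\Omega(T^{1/13})}$. For each sufficiently large fixed $\ell$ and large $T$, accuracy $\varepsilon=T^{-\ell}$ requires size $\varepsilon^{-\Omega(1)}$, which grid refinement matches up to the constant in the exponent. The two-hour threshold in (1) is sharp: for any fixed unit below it whose minimum up time meets an explicit bound, the problem is solvable in polynomial time.

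**Keywords** Convex hull · Unit commitment (UC) · Tight formulation · Slow-start units · Continuous time · Computational complexity

## 1 Introduction

The unit commitment (UC) problem decides when generating units run and how much they produce. Systems of many units are hard to schedule [3], and the main solution methods rely on one unit being easy. Lagrangian relaxation repeatedly solves the self-UC problem, in which a single unit maximizes its profit against given prices. Tight mixed-integer formulations are assembled from convex hulls of single units.

A schedule is useful only if the unit can follow it. Guan, Gao and Svoboda [11] showed that hourly energies may satisfy the conventional ramping constraints and still be undeliverable. Morales-España, Gentile and Ramos [15] therefore schedule a continuous power profile that includes the startup and shutdown trajectories. Building on [19], they prove that their model, without ramping limits, has a small linear convex hull description. This raises the question of how closely a model can follow the physical unit and remain both tight and compact.

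The model of [15] still places every startup and shutdown on the hour. To see the effect, consider a unit that climbs to its minimum output of 100 MW in two hours. If it goes online at time $x\in[0,1]$, it produces $25(1-x)^2$ MWh in the first hour and $75-50x$ MWh in the second. Starts on the hour give $(25,75)$, $(0,25)$ or $(0,0)$. A start at half past gives $(6.25,50)$, which lies outside their convex hull.

On a time grid, the single unit is well understood even with ramping limits. Self-UC is solved by dynamic programming [8], and the convex hull has extended formulations of cubic size [2, 12, 13]. Recent polyhedral studies include [5, 21]. Parvania and Scaglione [17] model power in continuous time by splines, with commitments tied to fixed intervals. The closest work with free switching times is that of Buchheim [4]. It gives small formulations in function space for an on/off control with minimum dwell times. For general linear constraints on the switching points, it excludes small formulations compatible with discretization unless P = NP. To our knowledge, a ramp-limited unit with free switching times has not been analyzed.

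This paper shows that the tractability of such a unit depends on the grid. The deciding parameter is the *sweep time* TS, the time needed to ramp from minimum to maximum output and back. Under the duration conditions of Assumption 1 below, the following hold for **every** fixed unit with $\mathrm{TS}>2$ hours:

1. Self-UC is strongly NP-hard, with the hourly prices as the only varying data (Theorem 1).
2. From three minimum up-down cycles on, no linear or second-order cone program describes the convex hull (Theorem 3).
3. Semidefinite formulations of polynomial size do not exist. At high inverse-polynomial accuracy, they can improve on grid refinement only in the constant of the exponent (Theorems 4 and 5).

The last two results need no complexity assumption. Conversely, if $\mathrm{TS}<2$ and the minimum up time is at least $\mathrm{TS}\lceil 2/(2-\mathrm{TS})\rceil$, self-UC is solvable exactly in polynomial time (Theorem 2).

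Section 2 lists the notation and Sect. 3 states the model. Section 4 shows how hourly prices encode quadratic programs in the switching times. Section 5 derives the main results, and Sect. 6 concludes. The algorithm for fast-ramping units is in the Appendix.

## 2 Nomenclature

We keep the notation of [15] where possible. The unit is fixed and has rational data. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the unit, unless they are called absolute.

### 2.1 Definitions

The unit is *up* while its output is controllable between the minimum and the maximum. It is *online* while starting up, up or shutting down, and *offline* otherwise.

### 2.2 Indexes

- $t$: hours $1,\dots,T$, where hour $t$ is the interval $[t-1,t]$.
- $\tau$: continuous time in $[0,T]$.
- $k$: up intervals.

### 2.3 Unit's technical parameters

- $\underline P,\overline P$: minimum and maximum output, with $\underline P>0$ and $P=\overline P-\underline P>0$.
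- $\mathrm{RU},\mathrm{RD}$: positive ramp-up and ramp-down limits.
- $\mathrm{TS}=P/\mathrm{RU}+P/\mathrm{RD}$: sweep time.
- $\mathrm{SU}^D,\mathrm{SD}^D$: durations of startup and shutdown, positive integers.
- $\mathrm{TU},\mathrm{TD}$: minimum up and down times, positive integers with $\mathrm{TD}\ge \mathrm{SU}^D+\mathrm{SD}^D$.
- $\sigma^U(\tau)$: output $\tau$ hours after going online, for $0\le\tau\le\mathrm{SU}^D$.
- $\sigma^D(\tau)$: output $\tau$ hours before going offline, for $0\le\tau\le\mathrm{SD}^D$.

Both trajectories increase strictly and continuously from $0$ to $\underline P$. As in [15], they are linear between consecutive integers.

### 2.4 Decision variables

- $a_k,b_k$: real times at which up interval $k$ begins and ends.
- $p(\tau)$: output above $\underline P$.
- $\widehat p(\tau)$: total output.
- $e_t$: energy produced in hour $t$.

## 3 Modeling the unit's operation

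### 3.1 Basic operating constraints

The unit is offline at both ends of the horizon. A *schedule* consists of $K\ge0$ up intervals with

$$a_1\ge \mathrm{SU}^D,\qquad b_k-a_k\ge \mathrm{TU},\qquad a_{k+1}-b_k\ge \mathrm{TD},\qquad b_K\le T-\mathrm{SD}^D, \tag{1}$$

and a Lipschitz function $p$ that vanishes outside them and satisfies

$$0\le p\le P,\qquad -\mathrm{RD}\le \dot p\le \mathrm{RU}\quad\text{almost everywhere}. \tag{2}$$

### 3.2 Total power and energy

The total output is

$$\widehat p(\tau)=\begin{cases}\sigma^U(\tau-a_k+\mathrm{SU}^D) & a_k-\mathrm{SU}^D\le\tau\le a_k,\\ \underline P+p(\tau) & a_k\le\tau\le b_k,\\ \sigma^D(b_k+\mathrm{SD}^D-\tau) & b_k\le \tau\le b_k+\mathrm{SD}^D,\end{cases} \tag{3}$$

and zero elsewhere. The hourly energies are $e_t=\int_{t-1}^t\widehat p$. If the switching times are integers and $p$ is linear in each hour, this is the slow-start model of [15] with ramping limits and without reserves.

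Let $E_T\subset\mathbb R^T$ be the set of energy vectors of all schedules, and let $C_T=\operatorname{conv}E_T$. Both sets are compact by the Arzelà–Ascoli theorem.

### 3.3 Self-UC and formulations

Let $\pi_t$ be the price net of the linear variable cost, $C^{NL}$ the no-load cost, and $C^S$ the cost of one startup and shutdown. The self-UC problem is

$$\max\ \sum_t\pi_te_t-\sum_k\big(C^S+C^{NL}(b_k-a_k)\big)\quad\text{over all schedules}. \tag{4}$$

**Definition 1** A *formulation* of a convex set represents it as an affine image of the intersection of a cone with an affine space. It is a *second-order cone formulation* if the cone is a finite product of Lorentz cones and half-lines. It is a *semidefinite formulation of size $N$* if the cone consists of the positive semidefinite $N\times N$ matrices. An *$\varepsilon$-formulation* of $C_T$ is a formulation of a set $\mathcal K$ with $C_T\subseteq\mathcal K\subseteq C_T+[-\varepsilon,\varepsilon]^T$.

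A linear program with $N$ inequalities is a special case of both kinds. Auxiliary variables are unrestricted, so our lower bounds also cover hulls that carry commitment or power variables next to the energies.

The negative results use the following assumption.

**Assumption 1** $\mathrm{SU}^D\ge2$, $\ \mathrm{SD}^D\ge2$, $\ \mathrm{TD}\ge\mathrm{SU}^D+\mathrm{SD}^D+2$, and $\mathrm{TS}>2$.

Units 1, 2 and 5 in Table 3 of [15] meet the three duration conditions. The hour can be replaced by any trading period. With quarter-hour periods, all seven units of that table meet them, and the threshold on the sweep time becomes 30 minutes.

## 4 Encoding quadratic programs in prices

Assumption 1 holds throughout this section. We first recover the switching times and their squares from the energies. We then use the ramping limits to obtain products of consecutive switching times.

Put $L=\mathrm{SU}^D+\mathrm{TU}+\mathrm{SD}^D$ and $H=\mathrm{TU}+\mathrm{TD}\ge L+2$. Fix $n\ge2$ and $T\ge nH$. For $k=1,\dots,n$, *window* $k$ is the interval $[(k-1)H,\,(k-1)H+L+1]$. Hours outside the windows are *idle*, and each window is followed by at least one idle hour.

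An online period $[(k-1)H+x_k,\,(k-1)H+L+y_k]$ has *phases* $x_k$ and $y_k$. For online periods in consecutive windows, the minimum up and down times read

$$x_k\le y_k\le x_{k+1}. \tag{5}$$

**Lemma 1** There are rational affine functions $X,X',Y,Y'$ of the energies of a window that equal $x,x^2,y,y^2$ whenever the window contains an online period with phases $0\le x\le y\le1$. At zero energy their values are $3/2,\ 2,\ -1/2,\ 0$.

*Proof* Let $\sigma_1,\sigma_2$ be the first two slopes of $\sigma^U$. The energies in the first two hours of the window are

$$\tfrac12\sigma_1(1-x)^2\qquad\text{and}\qquad \sigma_1\big(\tfrac32-x\big)+\tfrac12(\sigma_2-\sigma_1)(1-x)^2 .$$

Since $\sigma_1>0$, both $(1-x)^2$ and $\frac32-x$ are linear functions of these energies. By time reversal, $y^2$ and $\frac12+y$ are linear functions of the last two energies. Finally, $x^2=(1-x)^2+2x-1$. ∎

**Lemma 2** There are rationals $c$ and $\delta>0$ with $I=[c-\delta,c+2\delta]\subset(0,1)$, and a rational affine function $Z$ of the energies of a window, with the following property. For an online period with phases $x\le y$ in $I$, every feasible $p$ gives $Z\ge xy$, and some feasible $p$ gives $Z=xy$.

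*Proof* Shift time by an integer so that the up interval is $[a,b]=[x,\mathrm{TU}+y]$. Put $\theta=\mathrm{RD}/(\mathrm{RU}+\mathrm{RD})$ and $c=(1-\theta)^2$.

We first build a reference trajectory on $[c,c+\mathrm{TU}]$. A *tooth* of length $l$ rises from zero at full rate for a time $\theta l$ and then falls back to zero at full rate. Its height is $lP/\mathrm{TS}$, which is below $P$ for $l\le2$. Fill the interval with teeth of length 2, preceded by one tooth of length 1 if TU is odd. We have

$$0<c<c+\theta<1<c+2\theta=1+\theta^2<2,$$

so the turning points lie in the interiors of distinct hours. If there are several teeth, delay the first peak and advance the last peak by the same small rational amount. This lifts all valleys and preserves the final value zero. The trajectory now lies strictly between $0$ and $P$ except at its two ends. Call its turning points $\tau_j$.

Define a continuous function $\psi$ on $[0,\mathrm{TU}+1]$, linear in each hour, with $\psi(0)=1$. It is constant in hours without a turning point, and it passes through zero at each $\tau_j$. Thus $\psi$ is positive where the reference trajectory rises and negative where it falls. Use $-\dot\psi$ as the price in these $\mathrm{TU}+1$ hours. For every feasible $p$ and every real $\lambda$, integration by parts gives

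$$\int_a^b(-\dot\psi)p=\int_a^b(\psi-\lambda)\dot p\ \le\ V(\lambda):=\int_a^b\big[\mathrm{RU}(\psi-\lambda)^++\mathrm{RD}(\lambda-\psi)^+\big]. \tag{6}$$

Let $p_\lambda$ start at $p_\lambda(a)=0$, rise at full rate where $\psi>\lambda$, and fall at full rate elsewhere. For $\lambda$ near $0$ and $x,y$ near $c$, its turning points are $\tau_j+\lambda/\dot\psi(\tau_j)$. Hence $p_\lambda(b)=-v-\kappa\lambda$, where

$$v=\mathrm{RU}(x-c)+\mathrm{RD}(y-c),\qquad \kappa=(\mathrm{RU}+\mathrm{RD})\sum_j|\dot\psi(\tau_j)|^{-1}.$$

Take $\lambda=-v/\kappa$. If $\delta$ is small and $x,y\in I$, then $p_\lambda$ stays within its bounds, ends at zero and attains equality in (6). Since $V'(\lambda)=-p_\lambda(b)=v+\kappa\lambda$ near zero, the maximum of the left side of (6) is

$$V(0)-\frac{v^2}{2\kappa}.$$

The term $V(0)$ is a quadratic in $x$ plus a quadratic in $y$. So is the revenue from the uncontrollable output $\widehat p-p$ in these hours. The largest total revenue is therefore

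$$g_1(x)+g_2(y)-\frac{\mathrm{RU}\cdot\mathrm{RD}}{\kappa}\,xy$$

with rational quadratics $g_1,g_2$. Express $g_1(x)+g_2(y)$ through Lemma 1, subtract the actual revenue, and multiply by $\kappa/(\mathrm{RU}\cdot\mathrm{RD})$. The result is $Z$. ∎

**Definition 2** A *chain polynomial* in $s=(s_0,\dots,s_n)$ is a polynomial of degree at most two whose only mixed terms are $s_{k-1}s_k$, all with nonnegative coefficients. Let $\Delta_n=\{s:0=s_0\le s_1\le\dots\le s_n=1\}$.

**Proposition 1** Let $n\ge2$ and $T\ge nH$. There are an affine map $\Phi:\mathbb R^T\to\mathbb R^{n+1}$ and points $e^s\in E_T$ with $\Phi(e^s)=s$, for $s\in\Delta_n$, such that the following holds. Let $q$ be a chain polynomial whose coefficients have absolute sum at most $B$, where $B\ge1$. Then there is an affine function $\Lambda$ on $\mathbb R^T$, with coefficients $O(n^3B)$, such that:

(a) for every $e\in E_T$, either $\Lambda(e)\ge1$, or $\Phi(e)$ is nondecreasing and $\Lambda(e)\ge q(\Phi(e))$;

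(b) $\Lambda(e^s)=q(s)$ for every $s\in\Delta_n$.

The coefficients of each component of $\Phi$ have absolute sum $O(1)$. If $q$ has integer coefficients, then $\Lambda$ is computable in polynomial time, and its coefficients have a common denominator that depends only on the unit.

*Proof* Write $X_k,X_k',Y_k,Y_k',Z_k$ for the functions of Lemmas 1 and 2 in window $k$. Put

$$\Phi=\delta^{-1}(X_1-c,\ Y_1-c,\ \dots,\ Y_n-c).$$

In the variables $\phi_k=c+\delta s_k$, the polynomial $q$ is again a chain polynomial. Obtain an affine function $\Lambda_0$ from it by the replacements

$$\phi_0\to X_1,\quad \phi_0^2\to X_1',\qquad \phi_k\to Y_k,\quad\phi_k^2\to Y_k',\quad \phi_{k-1}\phi_k\to Z_k\quad(k\ge1).$$

Let $G$ be the total energy in idle hours. With $c'=c+\delta$, define

$$R=\sum_{k=1}^{n-1}(X_{k+1}-Y_k)+\frac{X_1'-2cX_1+c^2}{\delta^2}+\frac{Y_n'-2c'Y_n+c'^2}{\delta^2},$$

$$\Lambda=\Lambda_0+MR+M'G .$$

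On $E_T$ we have $|R|=O(n)$ and $|\Lambda_0|\le B'$ for an integer $B'=O(B)$. Set $M=8(B'+1)$. The integer $M'>0$ is chosen below.

For $s\in\Delta_n$, run the unit in every window with phases $x_k=\phi_{k-1}$ and $y_k=\phi_k$, using the trajectory that attains equality in Lemma 2. This is feasible by (5). Its energy vector $e^s$ has $R=G=0$ and $\Lambda_0=q(s)$, which proves (b).

For (a), let $\zeta=\zeta_0/n$, where $\zeta_0\le1/4$ is a sufficiently small positive constant. Take any schedule.

Suppose first that some online period overlaps an idle hour for a time of at least $\zeta$. Put $\sigma_*=\min\{\sigma^U(1),\sigma^D(1)\}$. At distance $d$ from the nearer end of an online period, the output is at least $\sigma_*\min\{1,d\}$. Hence $G\ge\sigma_*\zeta^2/4$, and a suitable $M'=O(n^3B)$ gives $\Lambda\ge1$.

Otherwise, each online period meets exactly one window and has phases in $[-\zeta,1+\zeta]$. No window meets two online periods, because $2L>L+1+2\zeta$. The total output is Lipschitz with a constant that depends only on the unit. Consequently, in a used window, $X_k,X_k',Y_k,Y_k'$ differ from $x_k,x_k^2,y_k,y_k^2$ by $O(\zeta)$.

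Let $R^*$ be $R$ evaluated at these nominal values in used windows, and at the zero-energy values in unused ones. By the choice of $\zeta_0$, we have $|R-R^*|\le1/8$. Every term of $R^*$ is nonnegative:

- A term $X_{k+1}-Y_k$ is nonnegative by (5) if both windows are used. It is at least $1/2-\zeta\ge1/4$ if one is unused.
- The last two numerators are squares for used windows. For unused windows they equal $(1-c)(2-c)$ and $c'+c'^2$.

If some window is unused, or if $x_1$ or $y_n$ lies outside $I$, it follows that $R^*\ge1/4$. Then $\Lambda\ge-B'+M/8=1$.

In the remaining case, (5) places all phases in $I$. Lemmas 1 and 2 then apply exactly, $R\ge0$, and $\Phi(e)$ is nondecreasing. Moreover $Z_k\ge x_ky_k\ge\phi_{k-1}\phi_k$, where $\phi_0=x_1$ and $\phi_k=y_k$. The mixed coefficients of $q$ are nonnegative, so $\Lambda\ge\Lambda_0\ge q(\Phi(e))$.

The statements about the coefficients follow from the construction. ∎

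We next construct a chain polynomial that makes binary choices. Let $r_1,\dots,r_m,r$ be positive and let $n=3m+1$. For $i=1,\dots,m$, use the coordinates

$$(\alpha_i,\beta_i,\gamma_i)=8m\,(s_{3i-2},s_{3i-1},s_{3i})-(8i-4)(1,1,1).$$

With the conventions $\gamma_0=1$ and $\alpha_{m+1}=-r$, define

$$q=\sum_{i=1}^m\Big[\big(\alpha_i+(r_i-1)\beta_i+\gamma_i\big)^2+2(\beta_i-\alpha_i)(\gamma_i-\beta_i)\Big]+\sum_{i=0}^m(\gamma_i+\alpha_{i+1})^2. \tag{7}$$

**Lemma 3** Suppose that $\sum_i|\ln r_i|\le\mu\le1$. Then (7) is a chain polynomial, and it is nonnegative at every nondecreasing $s$. Moreover, for an absolute constant $C_1\ge1$:

(a) If $\chi\in\{\pm1\}^m$ and $\prod_ir_i^{\chi_i}=r$, then some $s\in\Delta_n$ has $q(s)=0$ and $|\beta_i+\chi_i|\le2\mu$ for all $i$.

(b) If $s$ is nondecreasing and $q(s)\le\nu^2$ with $\nu\ge0$, then some $\chi\in\{\pm1\}^m$ satisfies $|\prod_ir_i^{\chi_i}-r|\le C_1m\nu$ and $|\beta_i+\chi_i|\le2\mu+C_1m\nu$ for all $i$.

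*Proof* The two terms in $\alpha_i\gamma_i$ cancel. The products $\alpha_i\beta_i$ and $\beta_i\gamma_i$ have coefficient $2r_i$, and $\gamma_i\alpha_{i+1}$ has coefficient $2$. So $q$ is a chain polynomial. For nondecreasing $s$, each square and each product of differences in (7) is nonnegative.

(a) Put $\gamma_i=\prod_{j\le i}r_j^{\chi_j}$ and $\alpha_i=-\gamma_{i-1}$. Take $\beta_i=\alpha_i$ if $\chi_i=1$, and $\beta_i=\gamma_i$ otherwise. Every term of (7) vanishes. We have $\gamma_i>0$ and $|\gamma_i-1|\le2\mu$, which gives the bound on $\beta_i$. It also shows that the $i$th triple of $s$ is ordered and lies in $[(i-1)/m,\,i/m]$. Set $s_0=0$ and $s_n=1$.

(b) Each squared expression in (7) has absolute value at most $\nu$. Also, one of $\beta_i-\alpha_i$ and $\gamma_i-\beta_i$ is at most $\nu$. Put $\chi_i=1$ if the first is, and $\chi_i=-1$ otherwise. In both cases

$$\gamma_i=r_i^{\chi_i}\gamma_{i-1}+O(\nu).$$

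In the first case $\beta_i=-\gamma_{i-1}+O(\nu)$, and in the second $\beta_i=\gamma_i+O(\nu)$. The constants are absolute. Every product of consecutive factors $r_j^{\chi_j}$ lies in $[1/3,3]$, so $\gamma_i=\prod_{j\le i}r_j^{\chi_j}+O(m\nu)$. Together with $|\gamma_m-r|\le\nu$, this proves the claim. ∎

## 5 Complexity and convex hull results

### 5.1 Self-UC

**Theorem 1** For every fixed unit satisfying Assumption 1, problem (4) is strongly NP-hard. Specifically, it is NP-hard to decide whether a given profit can be reached, even if $C^S=C^{NL}=0$ and the prices and target are integers bounded in absolute value by a polynomial in $T$.

*Proof* We reduce from one-in-three satisfiability without negated literals [9]. As in the hardness proof for Product Partition [16], primes are used to keep the numbers small.

Introduce a sign for each variable and one extra sign $\chi_0$. For each clause $\{i,j,l\}$, write $\chi_i+\chi_j+\chi_l+\chi_0=0$. Reversing all signs preserves these equations, so they have a solution in signs exactly when the instance is satisfiable. Now give each occurrence of a sign its own copy, and equate consecutive copies. The result is a system $A\chi=0$ in $\chi\in\{\pm1\}^m$, with entries in $\{0,\pm1\}$ and at most three nonzeros per column.

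Assign distinct primes $u_j>3m$, of polynomial magnitude, to the rows. Put

$$r_i=\prod_j\Big(\frac{u_j}{u_j-1}\Big)^{A_{ji}},\qquad r=1.$$

Then $|\ln r_i|\le1/m$, and the numerator and denominator of $r_i$ are polynomially bounded. Furthermore, $\prod_ir_i^{\chi_i}=1$ if and only if $A\chi=0$. Indeed, the largest prime $u_j$ with $(A\chi)_j\ne0$ cannot cancel.

Multiply the $i$th bracket of (7) by the square of the denominator of $r_i$. This gives a chain polynomial with polynomially bounded integer coefficients. On nondecreasing vectors it is still nonnegative and has the same zeros. Let $\Lambda$ be its function from Proposition 1, with $T=(3m+1)H$. By that proposition and Lemma 3 with $\nu=0$,

$$\min_{E_T}\Lambda\le0\iff A\chi=0\text{ for some }\chi\in\{\pm1\}^m .$$

Clear the constant denominator and write $\Lambda(e)=\Lambda(0)-\sum_t\pi_te_t$. The condition on the left says that profit $\Lambda(0)$ can be reached. ∎

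All the schedules behind the points $e^s$ switch in the same hours. The problem therefore stays hard when the hour of every startup and shutdown is prescribed.

The next theorem shows that the number 2 in the condition $\mathrm{TS}>2$ cannot be lowered unless P = NP. It is proved in the Appendix.

**Theorem 2** For every fixed unit with $\mathrm{TS}<2$ and $\mathrm{TU}\ge \mathrm{TS}\lceil2/(2-\mathrm{TS})\rceil$, problem (4) with rational prices and costs can be solved exactly in polynomial time.

For example, this covers all units with $\mathrm{TS}\le1$ and $\mathrm{TU}\ge2$.

### 5.2 Second-order cone formulations

The following proof applies Proposition 1 within the argument that Fawzi [6] and Averkov [1] developed for the semidefinite cone.

**Theorem 3** Under Assumption 1, $C_T$ has no second-order cone formulation for any $T\ge3(\mathrm{TU}+\mathrm{TD})$.

*Proof* Suppose that it has one. Take $n=3$. For $u\in(0,1/2)$, let $s(u)=(0,u,1-u^2,1)\in\Delta_3$, and choose a feasible point $z(u)$ of the formulation that maps to $e^{s(u)}$. This point has one block for each cone.

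Select infinitely many $u$ with the same set of zero blocks. Color each pair by the set of blocks in which its two vectors are linearly independent. Ramsey's theorem gives distinct $u_1,u_2,u_3$ whose three pairs have the same color.

In each block, there are then three possibilities. The three vectors all vanish, or they are positive multiples of one another, or the first two are linearly independent. In the last case their sum is interior to the Lorentz cone. Hence

$$z=\tfrac12(1+\lambda)\big(z(u_1)+z(u_2)\big)-\lambda z(u_3)$$

is feasible for small $\lambda>0$.

Consider the chain polynomial $q=\big(s_2+(u_1+u_2)s_1-1-u_1u_2\big)^2$. It satisfies $q(s(u))=(u-u_1)^2(u-u_2)^2$. By Proposition 1(a), its function $\Lambda$ is nonnegative on $C_T$. By (b), $\Lambda$ equals $-\lambda q(s(u_3))<0$ at the image of $z$. This is a contradiction. ∎

### 5.3 Semidefinite and approximate formulations

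We first show that an accurate formulation of the unit yields one for any system of binary equations. Merging equations into one knapsack equation is a standard step, used for formulation lower bounds in [18].

**Lemma 4** Let Assumption 1 hold. Consider a solvable system of $J$ linear equations in $\xi\in\{0,1\}^m$, with integer data of absolute value at most $D$, where $D\ge1$ is an integer. Let $Q$ be the convex hull of its solutions, and put $W=(3mD)^J$. Suppose that

$$0<\eta\le1,\qquad T\ge(3m+1)H,\qquad 0\le\varepsilon\le \frac{c_0\,\eta^3}{T m^9W^2},$$

where $c_0>0$ is a sufficiently small constant depending on the unit. If $C_T$ has a semidefinite $\varepsilon$-formulation of size $N$, then some set $Q'$ with $Q\subseteq Q'\subseteq Q+[-\eta,\eta]^m$ has a semidefinite formulation of size $N+2m+1$.

*Proof* Multiply equation $j$ by $(3mD)^{j-1}$ and add. At binary points, each residual is an integer of absolute value below $3mD$, so the solutions do not change. With $\chi=2\xi-\mathbf 1$, the sum becomes an integer equation $w\cdot\chi=w_0$, where $|w_0|\le\|w\|_1\le W$. Set

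$$\mu=\eta/8,\qquad r_i=\exp(\mu w_i/W),\qquad r=\exp(\mu w_0/W),\qquad \nu=\frac{\mu}{3C_1mW}.$$

Apply Proposition 1 to (7). Here $B=O(m^3)$, so $\Lambda$ has coefficients $O(m^6)$. Also $\Lambda\ge0$ on $E_T$. Let $\rho_i(e)$ be the value of $(1-\beta_i)/2$ at $\Phi(e)$. This is an affine function whose coefficients have absolute sum $O(m)$. All distances below are in the maximum norm.

By Lemma 3(a), every solution $\xi$ is within $\eta/4$ of $\rho(e)$ for some $e\in E_T$ with $\Lambda(e)=0$.

Conversely, let $e\in E_T$ satisfy $\Lambda(e)\le\nu^2$. Proposition 1(a) and Lemma 3(b) give $\chi$ with

$$|\exp(\mu\, w\cdot\chi/W)-\exp(\mu w_0/W)|\le\frac{\mu}{3W}.$$

The exponential has slope above $1/3$ on $[-1,1]$, so $|w\cdot\chi-w_0|<1$. Thus $\chi$ corresponds to a solution. The same lemma shows that $\rho(e)$ is within $\eta/4$ of it.

Let $\mathcal K$ be the set described by the $\varepsilon$-formulation, and put

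$$Q'=\rho\big(\mathcal K\cap\{\Lambda\le0\}\big)+[-\eta/4,\eta/4]^m .$$

This convex set contains $Q$ and has a formulation of the stated size.

A point $e\in\mathcal K$ with $\Lambda(e)\le0$ is within $\varepsilon$ of a convex combination $\bar e$ of points of $E_T$, and $\Lambda(\bar e)=O(\varepsilon Tm^6)$. Since $\Lambda\ge0$ on $E_T$, the points with $\Lambda>\nu^2$ have total weight $O(\varepsilon Tm^6/\nu^2)$ in this combination. On $E_T$ we have $\rho=O(m)$. The distance from $\rho(e)$ to $Q$ is therefore at most $\eta/4+O(\varepsilon Tm^7/\nu^2)$. For small $c_0$ this is at most $3\eta/4$. ∎

The *psd rank* of a nonnegative matrix is the least $N$ such that its entries can be written as $\operatorname{tr}(U_iV_j)$ with positive semidefinite $N\times N$ matrices $U_i,V_j$. We use four known results.

- **(F1)** If a set has a semidefinite formulation of size $N$, then the matrix of slacks of finitely many valid inequalities at finitely many of its points has psd rank at most $N+1$. A limit of matrices of psd rank at most $N$ has psd rank at most $N$. See [7].
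- **(F2)** The facet-vertex slack matrix of the correlation polytope $\operatorname{conv}\{xx^\top:x\in\{0,1\}^h\}$ has psd rank $2^{\Omega(h^{2/13})}$ [14].
- **(F3)** Suppose that $f:\{0,1\}^d\to\mathbb R_{\ge0}$ is not a sum of squares of polynomials of degree at most $g$ on the cube. Form the matrix $(f(x_S))$, indexed by $x\in\{0,1\}^h$ and the $d$-element sets $S\subseteq\{1,\dots,h\}$. For $h\ge2d$, its psd rank is at least $c_f(h/\log h)^{g/4}$, where $c_f>0$ depends only on $f$ [14].
- **(F4)** For all large $d$, there is an unsatisfiable system of $O(d)$ parity equations in $d$ binary variables, three per equation, with the following property. If $V$ counts the violated equations, then $V-\frac12$ is not a sum of squares of polynomials of degree at most $c_1d$ on the cube. The constants are absolute and $c_1>0$ [10, 20].

**Theorem 4** Let Assumption 1 hold.

(a) Every semidefinite formulation of $C_T$ has size $2^{\Omega(T^{1/13})}$.

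(b) There are absolute constants $c_*>0$ and $\ell_0$ with the following property. Let $\ell\ge\ell_0$, let $T$ be sufficiently large in terms of $\ell$ and the unit, and put $\varepsilon=T^{-\ell}$. Then every semidefinite $\varepsilon$-formulation of $C_T$ has size at least $\varepsilon^{-c_*}$.

*Proof* (a) In binary variables, the equations $x_i+x_j=2y_{ij}+z_{ij}$ for $i<j\le h$ force $y_{ij}=x_ix_j$. They have $m=h^2$ variables, so Lemma 4 permits $h=\Omega(\sqrt T)$. With $\varepsilon=0$, the lemma applies for every $\eta\in(0,1]$.

Each facet inequality of the correlation polytope is valid for $Q'$ after relaxation by $\eta$ times the $1$-norm of its normal vector. Apply (F1) and let $\eta\to0$. The slack matrix then has psd rank at most $N+2m+2$, and (F2) gives the bound.

(b) Fix a large $d$ and take the system of (F4). Let $h=\lfloor T^{1/4}\rfloor$. We encode the maps $\omega:\{1,\dots,d\}\to\{1,\dots,h\}$, which give a label to each parity variable.

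For each parity equation $j$ and each triple $\mathbf l\in\{1,\dots,h\}^3$, introduce a binary variable $\xi_{j,\mathbf l}$. Require $\sum_{\mathbf l}\xi_{j,\mathbf l}=1$. The label of the $i$th variable in equation $j$ is then $\sum_{\mathbf l}l_i\,\xi_{j,\mathbf l}$. Equate the labels at consecutive occurrences of the same variable. Every map $\omega$ gives a solution, and every solution arises in this way.

This system has $J=O(d)$, $D=h$ and $m=O(dh^3)$. For large $T$, we have $(3m+1)H\le T$ and $W\le T^{2J}$. Hence Lemma 4 applies with $\eta=1/(2m)$ whenever $\varepsilon\le T^{-c_2d}$, for an absolute constant $c_2$.

For $x\in\{0,1\}^h$, let $L_x(\xi)$ be the sum of those $\xi_{j,\mathbf l}$ for which $(x_{l_1},x_{l_2},x_{l_3})$ violates equation $j$. At the solution given by $\omega$,

$$L_x=V(x_{\omega(1)},\dots,x_{\omega(d)})\ge1 .$$

Therefore $L_x\ge\frac12$ is valid on $Q'$. The slacks of these inequalities at the increasing maps $\omega$ form the matrix of (F3) for $f=V-\frac12$. By (F1), (F3) and (F4),

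$$N+2m+2\ \ge\ c_f\,(h/\log h)^{\lfloor c_1d\rfloor/4}.$$

If $d$ exceeds an absolute constant and $T$ is large, this gives $N\ge T^{c_1d/20}$. Take $d=\lfloor\ell/c_2\rfloor$. ∎

For comparison, the known grid formulations give the following upper bound.

**Theorem 5** For every unit and every $\varepsilon\in(0,1]$, the set $C_T$ has a linear $\varepsilon$-formulation of size $O((T/\varepsilon)^3)$.

*Proof* Divide each hour into $g$ equal steps. Given a schedule, round all switching times down to grid points $\tilde a_k,\tilde b_k$. This preserves (1), whose data are integers. On $[\tilde a_k,\tilde b_k]$, replace $p$ by the linear interpolant of $\min\{p(\tau),\mathrm{RD}(\tilde b_k-\tau)\}$ at the grid points. This preserves (2), and the total output changes by $O(1/g)$ uniformly. For a suitable $g=O(1/\varepsilon)$, each energy changes by at most $\varepsilon$.

The convex hull of the grid schedules has a linear formulation of size $O((gT)^3)$ [12, 13]. The energies are linear in its commitment, startup, shutdown and power variables, as in [15]. Project onto the energies and add $[-\varepsilon,\varepsilon]^T$. ∎

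In the range of Theorem 4(b), the smallest size of a linear or semidefinite $\varepsilon$-formulation thus lies between $\varepsilon^{-c_*}$ and $O(\varepsilon^{-6})$.

## 6 Conclusion

This paper examined the power-based slow-start unit with ramping limits and free switching times. Under the duration conditions of Assumption 1, a sweep time above two trading periods makes self-UC strongly NP-hard. It also excludes second-order cone formulations of the convex hull and compact semidefinite ones. Below that threshold, units with a sufficiently long minimum up time can be scheduled exactly in polynomial time.

These are worst-case statements about exact or highly accurate models. They do not say that a grid loses much under typical prices. They show that, at high accuracy, no linear or semidefinite formulation can avoid the polynomial cost of refining it.

We have not settled the case $\mathrm{TS}=2$, the case $\mathrm{TS}<2$ with a short minimum up time, or quick-start units. It also remains open whether $C_T$ always has a finite semidefinite formulation.

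## Appendix: Self-UC for fast-ramping units

This appendix proves Theorem 2. Regard $\pi$ as a step function. For $0\le a\le b\le T$, let $F(a,b)$ be the maximum of $\int\pi p$ over the functions on $[a,b]$ that satisfy (2) and $p(a)=p(b)=0$. Such functions are extended by zero.

### Decoupling startup and shutdown

**Lemma 5** Under the hypotheses of Theorem 2, if $0\le a\le a'\le b'\le b\le T$ and $b'-a'\ge\mathrm{TU}$, then

$$F(a,b)+F(a',b')=F(a,b')+F(a',b). \tag{8}$$

*Proof* By continuity in the prices, we may assume that no price is zero. The inequality $\ge$ follows by taking the pointwise maximum and minimum of optimal functions for the right side.

Let $p$ and $p'$ be optimal on $[a,b]$ and $[a',b']$. If they agree somewhere in $[a',b']$, exchanging their tails there proves $\le$. Otherwise $w=p-p'$ is positive on $[a',b']$. We show that this is impossible.

*Shape of optimal functions.* On an interval of positive prices, an optimal function is the largest feasible one with its end values. It rises at full rate, stays at $P$, and falls at full rate. On an interval of negative prices it falls, stays at $0$, and rises. Any of these stages may be empty.

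*Uniqueness.* The average of two optimal functions is optimal, and it lies strictly between $0$ and $P$ wherever they differ. Its slope is therefore extreme almost everywhere on that set, which forces the two slopes to agree there. Since the functions have the same end values, they coincide.

*Shape of $w$.* Suppose that $w(\tau_1)=w(\tau_2)=h$ and $w>h$ between these two points of $[a',b']$. On $[\tau_1,\tau_2]$, replace $p$ by $p'+h$ and $p'$ by $p-h$. Both new functions are feasible, and their sum is unchanged. So both are optimal, contrary to uniqueness. It follows that $w$ is nonincreasing before a minimizer $\tau^*$ and nondecreasing after it.

*An intermediate trajectory.* Define $z$ on $[a',b']$ by $z(\tau^*)=(p(\tau^*)+p'(\tau^*))/2$. Let it have the slope of $p$ while $p'$ stays at zero, and the slope of $p'$ otherwise. At almost every time, each of $z-p'$ and $p-z$ has derivative $\dot w$ or $0$. Both are thus smallest at $\tau^*$, so

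$$0\le p'<z<p\le P .$$

Split $[a',b']$ into maximal intervals on which the price has constant sign, and let $h$ now denote their number. Since $p'<P$ and $p>0$, the function $z$ always moves at full rate. It rises and then falls on each positive interval, and it falls and then rises on each negative one.

Hence $z$ consists of $h+1$ alternating legs, possibly empty, with one turning point in each interval. A rising leg lasts less than $P/\mathrm{RU}$, and a falling leg less than $P/\mathrm{RD}$.

Put $j=\lfloor h/2\rfloor$. For $h\ge2$, the $h-1$ inner legs cover the $h-2$ inner intervals, each of which lasts at least an hour. Thus $2j-2<j\,\mathrm{TS}$, which also holds when $h=1$. This gives $j+1\le\lceil2/(2-\mathrm{TS})\rceil$. Adding all legs, we obtain

$$b'-a'<(j+1)\,\mathrm{TS}\le\mathrm{TU},$$

a contradiction. ∎

### The algorithm

*Proof of Theorem 2* By (8), $F(a,b)=F(a,T)+F(0,b)-F(0,T)$ for every admissible up interval. The other revenues and costs also separate, and they are quadratic in a switching time within each hour. The best profit for given switching times therefore has the form

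$$\sum_k\big(f(a_k)+g(b_k)\big).$$

*Computing $f$ and $g$.* On an admissible hour $a\in[i,i+1]$, put $j=i+\mathrm{TU}+1$. Then (8) gives $F(a,T)=F(a,j)+F(i,T)-F(i,j)$, and a symmetric identity holds for $F(0,b)$. For integers with $j-i\ge\mathrm{TU}+2$, it gives

$$F(i,j)=F(i+1,j)+F(i,j-1)-F(i+1,j-1).$$

Everything thus reduces to problems over at most $\mathrm{TU}+1$ hours, with at most one variable endpoint. Take as variables the durations of three stages in each hour: rise, hold and fall if the price is nonnegative, and the reverse order otherwise. The constraints are linear and the revenue is quadratic. This is a quadratic program of constant size over a polytope, with one parameter.

As in [22], choose an optimum in a face of least dimension. It is the unique stationary point on the affine hull of that face, since otherwise it could be moved to a smaller face at no loss. It therefore solves one of a constant number of nonsingular linear systems, whose right sides are affine in the parameter.

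Consequently, on each hour, $f$ and $g$ are maxima of a constant number of *pieces*. A piece is the rational quadratic given by one such system, defined on the closed rational interval where its solution is feasible. All pieces can be computed in polynomial time.

*Candidate switching times.* A *block* is a maximal sequence of consecutive switching times joined by tight minimum up or down constraints. Its members share one fractional part $x$. Its pattern is determined by its first hour, the type of its first switch and its length, so there are $O(T^2)$ patterns.

For each pattern, the profit $\varphi(x)$ of the block is a sum of $O(T)$ of the maxima just described. Sort the endpoints and isolated crossing points of their pieces, which are algebraic numbers of degree at most two. This splits $[0,1]$ into $O(T)$ intervals, and $\varphi$ is a rational quadratic inside each. Call $x$ a *candidate* if it is $0$, an endpoint of a piece, or the unique stationary point of one of these quadratics. There are polynomially many candidates, all rational and of polynomial encoding length.

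Among the optimal schedules with a given number of switches, take one that minimizes the sum of its switching times. Consider a block whose fractional part $x$ is neither $0$ nor an endpoint of a piece. The block can move slightly in both directions. So $x$ is a local maximizer of $\varphi$, and $\varphi$ is strictly smaller just to its left.

Let $\varphi_0$ be the quadratic that represents $\varphi$ just left of $x$. Its pieces are defined on both sides of $x$. Hence $\varphi_0\le\varphi$ near $x$, with equality at $x$. Thus $x$ is a local maximizer of the nonconstant quadratic $\varphi_0$, and it is a candidate.

Some optimal schedule therefore switches only at times whose fractional parts are candidates. A longest-path computation over these times, with arcs given by (1), finds it in polynomial time. ∎
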